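# UNIFORMLY SMALL CONTROLS PREVENT BACKFLOW IN THREE-DIMENSIONAL STATIONARY NAVIER-STOKES FLOW THROUGH SMOOTH PERIODIC CHANNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strong a distributed force must be to keep a stationary flow attached to no-slip walls as the viscosity $\nu$ tends to zero. Every smooth planar steady Euler flow tangent to smooth walls is shown to be a limit of three-dimensional, spanwise periodic Navier-Stokes flows whose forces have maximum norm $O(\nu^{1/15})$. These flows have no backflow if the Euler flow points strictly forward, however adverse its pressure gradient. In a periodic channel with nonconstant wall pressure, bounded planar flows with velocities in a forward sector need a force of order one to do the same. For such sectors, a small control bound and a Lavrentiev parameter at most $\sqrt\nu$, the optimal tracking cost therefore tends to zero in three dimensions but not among planar flows. If only the flux is prescribed, a force $O(\nu^{1/3})$ avoids backflow in every periodic duct that contains a smooth periodic graph of slope below $1/\sqrt2$. If that graph is a helix, the minimal force is exactly of order $\nu$.

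**Key words.** Optimal control, Navier-Stokes equations, mixed control-state constraints, boundary layer separation, inviscid limit, symmetry breaking.

**AMS subject classifications.** 49J20, 76D05, 76D10, 76D55.

## 1. Introduction.

We study, for small viscosity, the problem

$$
\begin{cases}
\min\ J(y,u)=\frac12\int_\Omega|y-z|^2\,dx+\frac\alpha2\int_\Omega|u|^2\,dx\\
\text{subject to}\\
-\nu\Delta y+(y\cdot\nabla)y+\nabla p=u,\quad \operatorname{div}y=0,\quad y|_{\partial\Omega}=g,\\
\varepsilon u+y\in K,\quad |u|\le\eta\quad\text{a.e.,}
\end{cases}\tag{1.1}
$$

where $K$ is closed and convex, $\alpha,\eta>0$ and $\varepsilon\ge0$. De los Reyes and Tröltzsch [6] treated the case in which $K$ is a box and $\eta=\infty$. They obtained optimality conditions and a convergent Newton method when the viscosity is large relative to the flow. Pure state constraints and their penalization were analyzed in [4, 5].

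The application in [6] belongs to the opposite regime. There a lower bound on $\varepsilon u_1+y_1$ is used to remove the recirculation from a planar channel flow at Reynolds number 1000, first with a tracking term and then with a control of minimal norm. This raises two questions. How weak can a control that prevents backflow be at high Reynolds number? Does a planar computation describe the optimum for a three-dimensional fluid?

The decisive norm for the first question is the maximum norm. Separation is caused by an adverse pressure gradient of order one acting on a layer of thickness $\sqrt\nu$. A force of order one in that layer can cancel it. Thus a corrector of Kato's type [13] gives controls that are small in every $L^q$ with $q<\infty$, but not in $L^\infty$.

For the planar stationary Prandtl equation, separation was established in [3, 19]. The remedies in [17], such as suction, change that equation or its boundary data at leading order. The justifications of steady Prandtl expansions in [10, 11] start from a layer that is already attached. Engineers delay separation by a three-dimensional device, the vortex generator [14]. We know of no theorem showing that streamwise vortices achieve this at vanishing strength for the Navier-Stokes equations.

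Our main result is such a theorem. Any smooth planar steady Euler flow tangent to the walls, including potential flow past a cylinder, is approximated by attached three-dimensional flows with $\|u\|_{L^\infty}\le C\nu^{1/15}$. We also prove that the third dimension is needed, for periodic channels with nonconstant wall pressure and bounded velocities in a forward sector. In that setting, for small $\eta$ and $\varepsilon\le\sqrt\nu$, the planar and three-dimensional optimal values of (1.1) differ by a quantity of order one.

For the minimal norm problem with prescribed flux we use a second mechanism, swirling jets, which needs no regularity of the walls. It requires a periodic path of slope below $1/\sqrt2$ through the duct. It gives forces $O(\nu^{1/3})$, and the optimal order $\nu$ when the path is a helix.

Several ideas are borrowed. That closely spaced streamwise vortices can restructure a boundary layer is known from the formal asymptotics of Hall and Lakin [12]. Rolls are designed to enhance scalar transport in [7], and the effective diffusivity of corrugated level sets appears in [16]. Testing along streamlines goes back to the Prandtl-Batchelor theory [1, 8]. Our jets are modeled on Gavrilov's flow [2, 9] and on the balance between swirl and axial momentum in [15].

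The exponents $1/15$ and $1/3$ are not claimed to be optimal. As usual at large Reynolds number, we optimize over pairs $(y,u)$. We do not claim that the constructed states are dynamically stable or uniquely determined by their controls.

Section 2 fixes the setting. The attached flows are constructed in Section 3, and the planar obstruction is proved in Section 4. Section 5 applies both to (1.1). Controls of minimal norm are treated in Section 6.

## 2. Setting and existence of optimal pairs.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\omega$ be a bounded smooth domain in $\mathbb R^2$ or in $\mathbb T\times\mathbb R$, and put $\Omega=\omega\times\mathbb T$. All functions, including pressures, are periodic in the periodic variables. Planar fields are regarded as fields on $\Omega$ with third component zero.

The wall $\Gamma$ is a union of components of $\partial\omega$, which we identify with $\Gamma\times\mathbb T$. The target is a planar flow $z\in C^\infty(\bar\omega)^2$, tangent to $\Gamma$, with

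$$
(z\cdot\nabla)z+\nabla P=0,\qquad \operatorname{div}z=0. \tag{2.1}
$$

We set $g=0$ on $\Gamma$ and $g=z$ on the rest of the boundary.

By a *channel* we mean $\omega=\{x_1\in\mathbb T,\ d_-(x_1)<x_2<d_+(x_1)\}$, with smooth $d_-<d_+$ and $\Gamma=\partial\omega$. We write $\|\cdot\|$ for the $L^2$ norm and $\nabla^\perp=(\partial_2,-\partial_1)$. Constants $c,C>0$ are independent of $\nu$. Throughout, $\chi$ is a smooth nonincreasing function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

**LEMMA 2.1.** *If $\omega$ is a channel and $0\in K$, then (1.1) has a global solution.*

*Proof.* The pair $(0,0)$ is admissible. The identity $\nu\|\nabla y\|^2=(u,y)$ bounds a minimizing sequence in $H_0^1\times L^2$. As in [6, Theorem 2.2], the equation and the convex constraints pass to the weak limit, and $J$ is weakly lower semicontinuous. □

The following example shows that our results apply to every channel that is not straight.

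**LEMMA 2.2.** *In a channel, let $\Psi$ be harmonic and equal to $0$ and $1$ on the lower and upper wall. Then $z=\nabla^\perp\Psi$ and $P=-|z|^2/2$ satisfy (2.1), and*

$$z_1>0,\qquad |z_2|\le z_1\max|d_\pm'|\quad\text{on }\bar\omega .$$

*Unless both walls are straight, $P$ is nonconstant on at least one of them.*

*Proof.* By Hopf's lemma, $z_1>0$ on the walls, and hence everywhere. Thus $\log(z_1-iz_2)$ is holomorphic and single valued. The maximum principle for its imaginary part gives the bound on $z_2$.

If $P$ is constant on each wall, then $\log|z|=c_1+c_2\Psi$. The harmonic conjugate of $\Psi$ has a nonzero period, so $c_2=0$. Then $z$ is constant and the walls are straight. □

## 3. Attached flows with uniformly small controls.

We first prescribe the level surfaces of the tangential velocity and corrugate them in the direction $x_3$. The corrugations are steep, so they increase the effective viscosity enough to withstand the pressure gradient. They have small amplitude, so the centrifugal force remains almost a gradient. We then solve for the weak transverse flow that keeps these surfaces in place.

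### 3.1. Coordinates.

Each component of $\Gamma$ is treated separately. Let $s$ be arclength, $n$ the distance to the wall, $\mathbf t$ the tangent and $\mathbf n$ the inner normal. Write $\mathbf t'=\kappa\mathbf n$ and $m=1-\kappa n$, and define

$$[F_1,F_2,F_3]=F_1\mathbf t+m^{-1}(F_2\mathbf n+F_3e_3).$$

With $D_3$ the derivative in $x_3$ at fixed $(s,n)$, we have

$$
\begin{aligned}
m\operatorname{div}[F]&=\partial_sF_1+\partial_nF_2+D_3F_3,\\
m\,[F]\cdot\nabla&=F_1\partial_s+F_2\partial_n+F_3D_3,\\
\Delta&=\partial_n^2+D_3^2-\kappa m^{-1}\partial_n+m^{-1}\partial_s(m^{-1}\partial_s).
\end{aligned}\tag{3.1}
$$

Let $E(s)=z\cdot\mathbf t|_\Gamma$ be the slip velocity, which is allowed to vanish. Then

$$z=[E,-nE',0]+\hat z,\qquad \hat z=[n\hat z_1,n^2\hat z_2,0],$$

where $\hat z_1,\hat z_2$ are smooth and $\hat z$ is solenoidal.

Set

$$\sigma=\nu^{1/15},\qquad h=\sigma^8,\qquad H=\sigma^6,\qquad k=\lceil\sigma^{-9}\rceil,$$

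so that $h^2=\sigma\nu$. We replace $n$ by the variable $\rho\in[0,6H]$ defined through

$$n=\rho+B(\rho,x_3),\qquad B=\sigma\rho\,\bigl(1-\chi(\rho/h)\bigr)\,\chi\bigl(\rho/(2H)\bigr)\cos kx_3 .$$

In the rest of this section, subscripts $s,\rho,3$ denote derivatives in the variables $(s,\rho,x_3)$. With $j=1+B_\rho$,

$$\partial_n=j^{-1}\partial_\rho,\qquad D_3=\partial_3-B_3j^{-1}\partial_\rho. \tag{3.2}$$

Put $r=h+\rho$. If $w$ is a product of powers of $\sigma$ and $r$, we write $f\in S(w)$ when

$$|\partial_s^{a}\partial_\rho^{b}\partial_3^{l}f|\le C_{abl}\,w\,r^{-b}\sigma^{-9l}\qquad\text{for all }a,b,l\ge0 .$$

Clearly $S(w)S(w')\subset S(ww')$. We have $B\in S(\sigma r)$, $B_3\in S(r/h)$ and $j^{\pm1}\in1+S(\sigma)$. Fixed smooth functions of $(s,n)$ belong to $S(1)$. By (3.1) and (3.2), $\nu\Delta$ maps $S(w)$ into $S(w/\sigma^3)$.

Let $U=U(s,\rho)$, let $q$ and $W$ be arbitrary, and put $V=q+B_3W$. Then (3.2) gives

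$$
\begin{aligned}
j(\partial_sU+\partial_nV+D_3W)&=jU_s+q_\rho+(jW)_3,\\
V\partial_n+WD_3&=j^{-1}q\,\partial_\rho+W\partial_3,\\
j(\partial_n^2+D_3^2)U&=(AU_\rho)_\rho-B_{33}U_\rho,
\end{aligned}
\qquad A:=\frac{1+B_3^2}{j}. \tag{3.3}
$$

The mean $\bar A(\rho)$ of $A$ over $x_3$ is the factor by which the viscosity is increased. Both $A$ and $\bar A$ lie in $S(r^2/h^2)$. They equal $1$ for $\rho\le h$, and $\bar A\ge cr^2/h^2$ for $\rho\le2H$. Define

$$\Theta(\rho)=\frac{c_0}{h}\int_0^\rho\frac{d\rho'}{\bar A(\rho')}\qquad(0\le\rho\le2H),$$

with $c_0$ chosen so that $\Theta(2H)=1$, and put $\Theta=1$ beyond $2H$. Then $c\le c_0\le C$ and $\Theta\ge c\min(1,\rho/h)$. On $[0,2H]$ we have $1-\Theta\in S(h/r)$ and $1/\Theta'\in S(r^2/h)$.

### 3.2. The boundary layer.

**LEMMA 3.1.** *For small $\nu$ there are smooth functions $U(s,\rho)$, $q$, $W$ and $V=q+B_3W$ with the following properties.*

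(i) *The field $[U,V,W]$ is solenoidal, vanishes on the wall, and equals $[E,-nE',0]$ for $\rho\ge5H$.*

(ii) *$U\in S(1)$, $\ q,V\in S(r/\sigma^2)$, $\ W\in S(\sigma^7)$, and $|U-\Theta E|\le C\sigma$.*

(iii) *For $\rho\le h$, the functions do not depend on $x_3$, and $W=0$, $V\in S(h)$, $U-\Theta E\in S(\sigma)$.*

(iv) *The residual*

$$\mathcal R:=UU_s+j^{-1}qU_\rho-EE'-\nu(\partial_n^2+D_3^2)U$$

*belongs to $S(\sigma)$.*

*Proof.* We begin with the tangential velocity. On $[0,2H]$ put

$$
I=\Theta^2-1-\Theta'\!\int_0^\rho\Theta,\qquad
\beta=\beta_0+\frac{h}{c_0\nu}\int_0^\rho I,\qquad
\Theta_1=\int_0^\rho\beta\,\Theta',
$$

where the constant $\beta_0$ is chosen so that $\Theta_1(2H)=0$. These definitions give

$$(\bar A\Theta')'=0,\qquad \nu(\bar A\Theta_1')'=I. \tag{3.4}$$

Since $I\in S(h/r)$, we have $|\beta-\beta_0|\le C\sigma\log(r/h)$, and hence $|\beta_0|\le C\sigma$. It follows that $\beta\in S(\sigma(r/h)^{1/4})\subset S(\sigma^{1/2})$. Integrating from $2H$, we obtain

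$$\Theta_1\in S\bigl(\sigma(h/r)^{3/4}\bigr)\subset S(\sigma)\cap S(h/r).$$

Let $T=\Theta+E'\Theta_1$. Then $T-1\in S(h/r)$. Moreover $T_\rho=\Theta'(1+E'\beta)$ is positive, and $1/T_\rho\in S(r^2/h)$. Define

$$
U=E\Bigl(1+\chi(\rho/H)(T-1)+\frac{M(s)}H\,\chi'(\rho/H-3)\Bigr),\qquad
M=\int_0^{2H}\chi(\rho/H)(T-1)\,d\rho .
$$

The function $M$ and its derivatives are $O(h|\log\sigma|)$. Thus the last term of $U$, which is supported in $[4H,5H]$, lies in $S(\sigma)$. It ensures that $\int_0^{5H}(U-E)\,d\rho=0$.

Next we define the transverse flow. Let

$$
q=q_0+q_1-\nu B_{33},\qquad q_0=-\int_0^\rho U_s,\qquad
q_1=\nu\chi(\rho/H)\,\frac{\bigl((A-\bar A)T_\rho\bigr)_\rho}{T_\rho}.
$$

The three terms of $q$ lie in $S(r)$, $S(r/\sigma)$ and $S(r/\sigma^2)$, respectively. The function

$$jU_s+q_\rho=B_\rho U_s+(q_1-\nu B_{33})_\rho\in S(\sigma^{-2})$$

has period $2\pi/k$ and mean zero in $x_3$. Let $-jW$ be its primitive in $x_3$ with mean zero. Then $W\in S(\sigma^7)$ and $V\in S(r/\sigma^2)$, and $[U,V,W]$ is solenoidal by (3.3). The functions $B$, $q_1$ and $W$ vanish for $\rho\le h$ and for $\rho\ge4H$. This proves (i)–(iii).

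In the residual the terms containing $B_{33}$ cancel, and (3.3) leaves

$$j\mathcal R=j(UU_s-EE')+(q_0+q_1)U_\rho-\nu(AU_\rho)_\rho. \tag{3.5}$$

For $\rho\le H$ we have $U=ET$. The choice of $q_1$ and (3.4) give

$$q_1U_\rho-\nu(AU_\rho)_\rho=-\nu(\bar AU_\rho)_\rho=-EE'I.$$

Since $\Theta_1\in S(\sigma)$ and $j-1\in S(\sigma)$, the remaining terms are

$$j(UU_s-EE')+q_0U_\rho=EE'I+S(\sigma).$$

This proves (iv) for $\rho\le H$.

On $[H,2H]$ we have $U-E\in S(\sigma^2)$. As $q_1\in S(r/\sigma)$ and $\nu A\in S(r^2/\sigma)$, every term in (3.5) lies in $S(\sigma)$. On $[2H,4H]$ we have $U=E$ and $\mathcal R=0$. On $[4H,6H]$ we have $A=1$, $q_1=0$, $U-E\in S(\sigma)$ and $\nu/H^2\le1$, so again $\mathcal R\in S(\sigma)$. □

**THEOREM 3.2.** *Let $\omega$, $\Gamma$ and the planar Euler flow $z$ be as in Section 2. For all sufficiently small $\nu$ there are a smooth solution $(y,p,u)$ of the state equation in $\Omega=\omega\times\mathbb T$ and a continuous function $\Theta:\bar\Omega\to[0,1]$, positive off the wall, such that*

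$$|y-\Theta z|+|u|\le C\nu^{1/15}\,\Theta\qquad\text{in }\bar\Omega. \tag{3.6}$$

*At distance greater than $5\nu^{2/5}$ from the wall, $y=z$, $\Theta=1$ and $u=-\nu\Delta z$.*

*Proof.* In the layer set

$$y=[U,V,W]+\hat z,\qquad p=P+\pi,\qquad \pi(s,n)=\kappa(s)\int_n^{6H}\bigl(U(s,t)^2-E(s)^2\bigr)\,dt .$$

By Lemma 3.1(i), these extend smoothly by $z$ and $P$. The field $y$ is solenoidal and has the boundary values $g$. We define $u$ by the momentum equation.

Write $y=U\mathbf t+\tilde y$, so that $\tilde y\in S(r/\sigma^2)$. By (3.1) and (3.3),

$$y\cdot\nabla=m^{-1}\bigl(U\partial_s+j^{-1}q\,\partial_\rho+W\partial_3\bigr)+\hat z\cdot\nabla .$$

The first part maps $S(w)$ into $S(w/\sigma^2)$, and the second maps it into $S(rw)$. Since $r\le7\sigma^6$,

$$(y\cdot\nabla-\nu\Delta)\tilde y\in S(r/\sigma^5)\subset S(\sigma).$$

Using $m^{-1}-1\in S(r)$ and (2.1), we also find

$$
\begin{aligned}
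(y\cdot\nabla)(U\mathbf t)&=(UU_s+j^{-1}qU_\rho)\,\mathbf t+\kappa U^2\mathbf n+S(r/\sigma^2),\\
\nu\Delta(U\mathbf t)&=\nu(\partial_n^2+D_3^2)U\;\mathbf t+S(\nu/r),\\
\nabla P&=-EE'\,\mathbf t-\kappa E^2\mathbf n+S(r).
\end{aligned}
$$

Because $\partial_s\pi=O(H)$, the sum is

$$u=\mathcal R\,\mathbf t+\kappa\bigl(U(s,\rho)^2-U(s,n)^2\bigr)\mathbf n+O(\sigma).$$

Now $|n-\rho|\le\sigma\rho$ and $|U_\rho|\le C/r$. Hence Lemma 3.1(iv) yields $|u|\le C\sigma$, and (ii) yields $|y-\Theta z|\le C\sigma$.

It remains to gain the factor $\Theta$ for $n\le h$. There $\rho=n$, the fields are planar, and the preceding computation shows that $u$ and $y-\Theta z$ lie in $S(\sigma)$. Write $u|_\Gamma=f_1\mathbf t+f_2\mathbf n$. Choose a smooth function $\zeta(t)$ that equals $t^3/6$ near $0$ and vanishes for $t\ge1/2$. We add to the velocity and the pressure the terms

$$\bigl[\sigma f_1\zeta'(n/h),\,-\sigma hf_1'\zeta(n/h),\,0\bigr]\qquad\text{and}\qquad -hf_2\,\zeta''(n/h).$$

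The added velocity is solenoidal and lies in $S(\sigma^2)$, with normal component in $S(\sigma^2h)$. It vanishes on $\Gamma$ together with its gradient. Since $\nu\sigma=h^2$ and $V\in S(h)$, the force changes by an element of $S(\sigma)$ whose trace on $\Gamma$ is $-f_1\mathbf t-f_2\mathbf n$.

After this correction, $u$ and $y-\Theta z$ vanish on $\Gamma$ and still lie in $S(\sigma)$ for $n\le h$. They are therefore bounded there by $C\sigma n/h\le C\sigma\Theta$. □

**Remark 3.3.** By (3.6), $y\cdot z>0$ at all interior points where $|z|>C\nu^{1/15}$. For potential flow past a circular cylinder, with $\omega$ an annulus, this excludes reversal outside shrinking neighborhoods of the two stagnation points. For the flow of Lemma 2.2 and small $\nu$, it gives $y_1>0$ throughout the channel.

## 4. Obstruction in the plane.

Let $\omega$ be a channel and $\nu\le1$. We consider weak solutions $y\in H_0^1(\omega)^2$ of the planar state equation, with $u\in L^\infty(\omega)^2$, that satisfy

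$$|y|\le M,\qquad |y|\le M\,(y_1+2\sqrt\nu) \tag{4.1}$$

for a fixed constant $M$. Thus the velocity lies in a bounded forward sector, up to a tolerance that will absorb the term $\varepsilon u$. By elliptic regularity, $y\in C^1(\bar\omega)^2$.

In the next lemma the test field $\xi$ may cross a wall. This allows it to detect the wall pressure.

**LEMMA 4.1.** *Let $\Phi\in C^\infty(\bar\omega)$ vanish near one wall, and put $\xi=\nabla^\perp\Phi$. If (4.1) holds and $\|u\|_{L^\infty}\le\eta$ with $0<\eta\le1$, then*

$$\Bigl|\int_\omega y\otimes y:\nabla\xi\,dx\Bigr|\le C(\eta^{1/4}+\sqrt\nu),$$

*where $C$ depends only on $\omega$, $M$ and $\Phi$.*

*Proof.* By reflection we may assume that $\Phi$ vanishes near the upper wall. Write $y=\nabla^\perp\psi$ with $\psi=0$ on the lower wall, and let $\delta=\sqrt\nu$. For $R>0$ we have $\int_{\{\psi<R\}}y_1=\int_\omega\partial_2\min(\psi,R)\le2\pi R$. Hence (4.1) gives

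$$\int_{\{\psi<R\}}|y|\le CR\qquad\text{for }R\ge\delta. \tag{4.2}$$

Take $R=\delta\eta^{-1/2}$ and $\zeta=\chi(\psi/R)$, and test the equation with the solenoidal field $\zeta^2y$. The convective term vanishes, because $y\cdot\nabla\zeta=0$. Young's inequality and (4.2) give

$$\|\zeta\nabla y\|^2\le\frac C{R^2}\int_{\{\psi<2R\}}|y|^4+\frac{2\eta}\nu\int_{\{\psi<2R\}}|y|\le\frac CR .$$

On $D=\{\psi<\delta\}$ we thus have

$$\int_D|\nabla y|^2\le\frac{C\eta^{1/2}}\delta,\qquad \int_D|y||\nabla y|\le C\eta^{1/4}. \tag{4.3}$$

Since $y_1\ge-2\delta$, we also have $\psi\ge-C\delta$. Integration by parts yields

$$\int_Dy_1|y|^2=\int_\omega(\delta-\psi)_+\,\partial_2|y|^2\le C\delta\eta^{1/4}.$$

With (4.1) and (4.2) we conclude that

$$\int_D|y|^3\le C\delta(\eta^{1/4}+\delta). \tag{4.4}$$

Now let $G(\psi)=1-\chi(2\psi/\delta)$, and test the equation with

$$\phi=\nabla^\perp\bigl(G(\psi)\Phi\bigr)=G\xi+\Phi G'y\in H_0^1(\omega)^2 .$$

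The convective term is

$$\int_\omega(y\cdot\nabla)y\cdot\phi=-\int_\omega G\,y\otimes y:\nabla\xi-\frac12\int_\omega G'|y|^2\,y\cdot\nabla\Phi .$$

By (4.2), replacing $G$ by $1$ in the first integral changes it by $O(\delta)$. By (4.4), the second integral is $O(\eta^{1/4}+\delta)$. The force term satisfies $|(u,\phi)|\le C\eta$, again by (4.2).

For the viscous term, note that

$$|\nabla\phi|\le C+C\,\mathbf 1_D\bigl(\delta^{-2}|y|+\delta^{-1}|\nabla y|\bigr)$$

and $\nu\|\nabla y\|^2=(u,y)\le C$. So (4.3) gives $\nu|(\nabla y,\nabla\phi)|\le C(\delta+\eta^{1/4})$. Together these estimates prove the lemma. □

**THEOREM 4.2.** *Let $\omega$ be a channel, and let $P$ be nonconstant on one wall. There is $c_1=c_1(\omega,z,M)>0$ such that every planar solution satisfying (4.1) obeys*

$$\|y-z\|+\|u\|_{L^\infty}^{1/4}+\sqrt\nu\ge c_1 .$$

*Proof.* We may assume $\|u\|_{L^\infty}\le1$. Choose $\Phi$ equal to $\partial_sP$ on that wall and to zero near the other. By (2.1),

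$$\Bigl|\int_\omega z\otimes z:\nabla\xi\Bigr|=\Bigl|\int_\omega\nabla P\cdot\xi\Bigr|=\Bigl|\oint P\,\partial_s\Phi\,ds\Bigr|=\oint|\partial_sP|^2\,ds>0 .$$

Since $|y\otimes y-z\otimes z|\le C|y-z|$, the claim follows from Lemma 4.1. □

## 5. Symmetry breaking of optimal solutions.

We return to (1.1). Assume that the closed convex set $K\subset\mathbb R^3$ satisfies

$$0\in K,\qquad z(\bar\omega)\subset\operatorname{int}K,\qquad |(v_1,v_2)|\le M_0\min(1,v_1)\quad\text{for all }v\in K. \tag{5.1}$$

For instance, let $z$ be the flow of Lemma 2.2 in a channel with wall slopes below $1$. For large $b$, condition (5.1) holds for

$$K=\{v:\ 0\le v_1\pm v_2\le b,\ |v_3|\le b\},$$

which is a box constraint in axes turned by $45^\circ$.

**THEOREM 5.1.** *Let $\omega$ be a channel, let $P$ be nonconstant on one wall, and assume (5.1). There are $\eta_0,c>0$ with the following property. Fix $\alpha>0$ and $0<\eta\le\eta_0$. Then, for all sufficiently small $\nu$ and all $0\le\varepsilon\le\sqrt\nu$:*

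(i) *the minimum of (1.1) is at most $C\nu^{2/5}$;*

(ii) *every admissible pair whose state is independent of $x_3$ has $J(y,u)\ge c$;*

(iii) *every globally optimal state depends on $x_3$, and there is a continuum of global solutions.*

*Proof.* For the pair of Theorem 3.2 we have $\varepsilon u+y=\Theta(z+e)$ with $|e|\le C\nu^{1/15}$. For small $\nu$ this is a convex combination of $0$ and a point of $K$. Also $|u|\le\eta$, so the pair is admissible. It is bounded, and it equals $(z,-\nu\Delta z)$ outside a set of measure $O(\nu^{2/5})$. This proves (i).

Suppose that $y$ is independent of $x_3$, and take $\eta_0\le1$. Averaging $u$ and $p$ over $x_3$ preserves the equation and the convex constraints. The first two components then solve the planar equation. They satisfy (4.1) with $M=M_0+1$, because $\varepsilon|u|\le\sqrt\nu$. If $\eta_0^{1/4}\le c_1/3$ and $\sqrt\nu\le c_1/3$, Theorem 4.2 gives (ii).

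Global solutions exist by Lemma 2.1, and their states depend on $x_3$ by (i) and (ii). Their translates in $x_3$ are also optimal. □

**Remark 5.2.** Part (i) holds for all $0\le\varepsilon\le1$ and uses only the first two conditions in (5.1). In particular it covers the constraint $\varepsilon u_1+y_1\ge0$ when $z_1>0$ on $\bar\omega$. The sector condition and the restriction $\varepsilon\le\sqrt\nu$ enter through (ii), which we have not proved without them.

## 6. Controls of minimal norm.

We now drop the tracking term, as in the second part of Example 1 in [6], and prescribe only the flux. Let $\Omega$ be any bounded open subset of $\mathbb T\times\mathbb R^2$ or of $\mathbb T\times\mathbb R\times\mathbb T$. Steps and corners are allowed. We consider solutions $y\in H_0^1(\Omega)^3$ of the state equation with unit flux, that is, $\int_\Omega y_1=2\pi$. The state constraint is

$$y\in K_\theta:=\{v:\ v_1\ge|v|\cos\theta\},\qquad 0<\theta\le\pi/2 .$$

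For $\theta=\pi/2$ this is the condition $y_1\ge0$. Put $\theta_*=\arctan\sqrt2$.

A *path* is a smooth closed curve $\gamma\subset\Omega$ that is a graph over $x_1\in\mathbb T$. Let $\theta_\gamma$ be the largest angle between its tangent and $e_1$. The inequality $\theta_*+\theta_\gamma<\pi/2$ says that its slope is below $1/\sqrt2$.

### 6.1. General ducts.

**THEOREM 6.1.** *Let $\Omega$ contain a path with $\theta_*+\theta_\gamma<\theta$. For small $\nu$ there is a smooth solution with unit flux such that $y$ has compact support in $\Omega$ and*

$$y\in K_\theta,\qquad |y|\le C,\qquad |u|\le C\nu^{1/3}.$$

*Proof.* Parametrize $\gamma$ by arclength $s$, with tangent $\mathbf t$. Let $\mathbf e(s,\tau)$ run through the unit normals, where $\partial_s$ acts by parallel transport in the normal bundle and $\partial_\tau\mathbf e=\mathbf f:=\mathbf t\times\mathbf e$. Both derivatives are globally defined on the unit normal bundle. Write $\gamma''=a\mathbf e+b\mathbf f$. Then

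$$\partial_s\mathbf e=-a\mathbf t,\qquad\partial_s\mathbf f=-b\mathbf t,\qquad\partial_\tau\mathbf f=-\mathbf e,\qquad\partial_\tau a=b,\qquad\partial_\tau b=-a .$$

Near $\gamma$ we use the perturbed polar coordinates

$$x=\gamma+\varrho\,\mathbf e+\varrho^2\bigl(\tfrac34a\,\mathbf e+\tfrac{13}4b\,\mathbf f\bigr).$$

Below, $O(\varrho^l)$ denotes $\varrho^l$ times a smooth function of $(s,\varrho,\tau)$. Differentiation gives

$$
\begin{aligned}
x_s&=(1-\varrho a)\mathbf t+O(\varrho^2),\\
x_\varrho&=(1+\tfrac32\varrho a)\mathbf e+\tfrac{13}2\varrho b\,\mathbf f,\\
x_\tau&=\varrho\bigl((1-\tfrac52\varrho a)\mathbf f-\tfrac52\varrho b\,\mathbf e\bigr).
\end{aligned}
$$

Hence the Jacobian is $\mathcal J=\varrho(1-2\varrho a+O(\varrho^2))$, and

$$\nabla\varrho=(1-\tfrac32\varrho a)\mathbf e+\tfrac52\varrho b\,\mathbf f+O(\varrho^2).$$

For $\varrho>0$, the field $Y=\mathcal J^{-1}(\varrho\,x_s+\sqrt2\,x_\tau)$ is exactly solenoidal and satisfies $Y\cdot\nabla\varrho=0$. Its expansion is

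$$Y=(1+\varrho a)\mathbf t+\sqrt2\bigl((1-\tfrac12\varrho a)\mathbf f-\tfrac52\varrho b\,\mathbf e\bigr)+O(\varrho^2).$$

In particular, it makes the angle $\theta_*+O(\varrho)$ with $\mathbf t$. Moreover,

$$\partial_sY+\frac{\sqrt2}\varrho\,\partial_\tau Y=-\frac2\varrho\mathbf e+7a\,\mathbf e-5b\,\mathbf f+O(\varrho).$$

Multiplying by $\varrho/\mathcal J$, we obtain

$$(Y\cdot\nabla)Y=-\frac2\varrho\mathbf e+3a\,\mathbf e-5b\,\mathbf f+O(\varrho)=-\frac2\varrho\nabla\varrho+O(\varrho). \tag{6.1}$$

Fix a nonzero function $0\le\zeta\in C_c^\infty(\frac12,1)$, put $r=\nu^{1/3}$, and define the jet

$$y=\zeta(\varrho/r)\,Y,\qquad p=-2\int_\varrho^\infty\zeta(t/r)^2\,\frac{dt}t .$$

By (6.1), its force is bounded by $C(r+\nu r^{-2})\le C\nu^{1/3}$. For small $r$ its values lie in $K_\theta$. Its flux is $2\pi\int\zeta(\varrho/r)\varrho\,d\varrho=cr^2$. Both $y$ and $p$ vanish at distance greater than $2r$ from $\gamma$.

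Translate this jet in $(x_2,x_3)$ by the points of the lattice $(5r/\cos\theta_\gamma)\mathbb Z^2$ that lie in a small fixed disc. The translates have disjoint supports in $\Omega$, and their number is of order $r^{-2}$. Their sum therefore has flux between $c$ and $C$. Multiplying the velocity by a bounded constant, and the pressure by its square, normalizes the flux. □

Since $u$ is uniformly small, these pairs also satisfy a mixed constraint with any fixed tolerance, such as $\varepsilon u_1+y_1\ge-10^{-7}$ in [6], for fixed $\varepsilon$ and small $\nu$.

### 6.2. Ducts that contain a helix.

Along a helix the error in (6.1) can be removed. We adapt the hodograph method of [2, 9]. Helical equilibria of this type occur in plasma physics [18]. We give a full construction because we need to control their location and direction.

**THEOREM 6.2.** *Let $\Omega$ contain the helix $\gamma=\{(x_1,R_0\cos x_1,R_0\sin x_1)\}$, with $R_0>0$ and $\theta_*+\theta_\gamma<\theta$. Then the conclusion of Theorem 6.1 holds with $|u|\le C\nu$. Conversely, every solution with unit flux, constrained or not, satisfies $\|u\|\ge c\nu$.*

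*Proof.* The lower bound follows from $\nu\|\nabla y\|^2=(u,y)$, Poincaré's inequality and $\|y\|\ge c$. For the upper bound it suffices to find a nonzero smooth steady Euler flow $y$, supported near $\gamma$, with values in $K_\theta$. We can then normalize its flux and take $u=-\nu\Delta y$.

Let $(R,\phi)$ be polar coordinates in the $(x_2,x_3)$-plane. Put $t=R^2$, $t_0=R_0^2$, $\varphi=\phi-x_1$ and $X=Re_\phi+e_1$. We look for a unit field

$$Y=R^{-1}(Ne_R+Le_\phi)+Ze_1,\qquad Z=\lambda_0+\lambda_1t,\qquad L=F-Z .$$

Here $\lambda_0,\lambda_1,F$ are functions of a stream function $\psi(t,\varphi)$ with $\nabla\psi=Y\times X$. The conditions $|Y|=1$ and $\nabla\psi=Y\times X$ read

$$N^2=\mathcal Q:=t(1-Z^2)-L^2,\qquad d\varphi=\varpi:=\frac{\mathcal G\,dt-d\psi}N,\qquad \mathcal G:=\frac{L-tZ}{2t}. \tag{6.2}$$

We first construct one closed level curve. At $\psi=0$ choose $\lambda_1=1/\mu$, $\lambda_0=-t_0/\mu$ and $F=\sqrt{1+t_0}\cos\vartheta$, with $\mu$ small and $\vartheta$ near $\theta_*$. Then $t=t_0+\mu Z$.

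At $\mu=0$, the equation $N^2=\mathcal Q$ defines an ellipse in the $(Z,N)$-plane. It represents the circle of unit vectors at angle $\vartheta$ to $\gamma$, and $dZ/N$ is a multiple of the uniform measure on that circle. For small $\mu$ the ellipse persists as a smooth oval. On it we have $2N\,dN=(4t\mathcal G+\mu(1-Z^2))\,dZ$, so

$$\varpi=\frac{\mu\,dN}{2t}-\frac{\mu^2(1-Z^2)}{4t}\frac{dZ}N,\qquad \oint\varpi=\mu^2\oint\frac{N^2-L^2}{4t^2}\,\frac{dZ}N. \tag{6.3}$$

At $\mu=0$ the mean of $N^2-L^2$ over the circle is

$$t_0\sin^2\theta_\gamma\,\bigl(\tfrac12\sin^2\vartheta-\cos^2\vartheta\bigr),$$

which changes sign at $\theta_*$. Hence for small $\mu>0$ we can choose $\vartheta=\theta_*+o(1)$ so that $\oint\varpi=0$.

We next continue the parameters in $\psi$. With a dot denoting $\partial_\psi$ at fixed $t$, direct expansion gives

$$2\mathcal Q\dot{\mathcal G}-\mathcal G\dot{\mathcal Q}=(F^2-1-t)(\dot\lambda_0+\dot\lambda_1t)+(1-FZ)\dot F .$$

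We require that

$$2\mathcal Q\dot{\mathcal G}-\mathcal G\dot{\mathcal Q}=\mathcal Q_t. \tag{6.4}$$

This is an identity between quadratic polynomials in $t$. It determines $(\dot\lambda_0,\dot\lambda_1,\dot F)$ smoothly as long as $1-FZ\ne0$ at $t=F^2-1$. For our initial values, $Z=-(1+t_0)\sin^2\vartheta/\mu<0$ at that point and $F>0$. So the resulting differential equation has a solution near $\psi=0$.

The ovals for small $|\psi|$ form an annulus in $(t,N,\psi)$-space. By (6.4), $\varpi$ is closed where $N\ne0$, and

$$\dot{\mathcal Q}\,\varpi=2N\dot{\mathcal G}\,dt-2\,dN .$$

Where $N=0$ we have $\mathcal G\dot{\mathcal Q}=-\mathcal Q_t\ne0$. Thus $\varpi$ is smooth and closed on the whole annulus. Its period vanishes, so it has a primitive $\varphi$.

By (6.3), we may normalize $\varphi=\mu N/(2t_0)+O(\mu^2)$ in $C^1$ on the initial oval. Hence $(t,\varphi)$ embeds that oval within $O(\mu)$ of $(t_0,0)$. Since $d\psi=\mathcal G\,dt-N\,d\varphi$, this map is also an immersion of the annulus along the oval. It therefore embeds a thinner annulus. This defines $\psi$ and $Y$, satisfying (6.2), in a helical shell close to $\gamma$.

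Finally we verify the Euler equations. Helical symmetry gives $0=\operatorname{curl}(Y\times X)=-X\operatorname{div}Y$, so $Y$ is solenoidal. From $Y\cdot\nabla\psi=0$ and $Y\cdot\nabla t=2N$ we get

$$Y\cdot\nabla Z=2\lambda_1N=2\lambda_1\partial_1\psi,\qquad Y\cdot\nabla L=-2\lambda_1N=2\lambda_1\partial_\phi\psi .$$

Thus $(Y\cdot\nabla)Y-2\lambda_1\nabla\psi$ is orthogonal to $e_1$ and $e_\phi$. It is also orthogonal to $Y$, because $|Y|=1$. So it vanishes where $N\ne0$, and everywhere by continuity.

Take a nonzero cutoff $\zeta\ge0$ supported near $\psi=0$, and set

$$y=\zeta(\psi)Y,\qquad p=-2\int\lambda_1\zeta^2\,d\psi .$$

Extend $y$ by zero, and $p$ by constants on either side of the shell. This is a smooth steady Euler flow, and its values lie in $K_\theta$ if $\mu$ is small. □

Theorem 6.2 applies to the sinusoidal channel $\{|x_2-R_0\cos x_1|<w\}\times\mathbb T$ for $0<R_0<1/\sqrt2$ and every width $w>0$. There the constraint $y_1\ge0$ raises the minimal force by at most a constant factor, uniformly in the Reynolds number.

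### 6.3. Necessity of the swirl.

For nearly straight paths, Theorem 6.1 needs an opening angle only slightly larger than $\theta_*$. For flows confined near the path, this threshold cannot be lowered.

**PROPOSITION 6.3.** *Let $\gamma\subset\Omega$ be a path that is not straight, and let $\theta<\theta_*$. There are a neighborhood $D\Subset\Omega$ of $\gamma$ and $c>0$ with the following property. For small $\nu$, every solution with unit flux, values in $K_\theta$ and $y=0$ outside $D$ satisfies $\|u\|_{L^1(\Omega)}\ge c$.*

*Proof.* The matrix $\Sigma=\operatorname{diag}(2,-1,-1)$ is traceless. On $K_\theta$ it satisfies $\Sigma v\cdot v\ge(3\cos^2\theta-1)|v|^2$, and the constant is positive. We construct a solenoidal test field whose symmetric gradient on $\gamma$ is $\Sigma$.

Put $\lambda=\oint\Sigma\mathbf t\cdot\mathbf t\,ds\big/\oint|\gamma''|^2\,ds$. Choose a periodic function $f$ with $f'=\Sigma\mathbf t\cdot\mathbf t-\lambda|\gamma''|^2$, and let $\xi_0=f\mathbf t-\lambda\gamma''$. Then $\xi_0'-\Sigma\mathbf t$ is orthogonal to $\mathbf t$. It therefore equals $\Lambda\mathbf t$ for a smooth skew matrix $\Lambda(s)$.

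At $x=\gamma(s)+v$ with $v\perp\mathbf t$, consider the field $\xi_0+(\Sigma+\Lambda)v$. Its gradient on $\gamma$ is $\Sigma+\Lambda$, so its divergence $d$ vanishes on $\gamma$. With $m=1-\gamma''\cdot v$, subtract the field

$$m^{-1}v\int_0^1\tau\,(md)(s,\tau v)\,d\tau ,$$

which has divergence $d$ and is $O(|v|^2)$. The result is solenoidal in a solid torus and is therefore a curl. Cutting off its potential gives a solenoidal $\xi\in C_c^\infty(\Omega)^3$ with the same gradient on $\gamma$.

If $D$ is small enough, testing the equation with $\xi$ yields

$$c\|y\|^2\le\int_\Omega y\otimes y:\nabla\xi=-(u,\xi)-\nu(y,\Delta\xi)\le C\|u\|_{L^1}+C\nu\|y\| .$$

Unit flux implies $\|y\|\ge c$, and the claim follows. □
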